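\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\TC}{TC}
\def\bP{\mathbb{P}}
\def\bE{\mathbb{E}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Conditional covariances and mutual information]{On the comparability of quantile conditional covariances and mutual information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two random variables are known to be independent exactly when they are uncorrelated on every quantile set. We show that the conditional covariances also measure the amount of dependence. For any square-integrable pair with continuous margins, the mutual information is bounded from above and from below by weighted sums of squared covariances on dyadic quantile sets. On the rank scale the two sums coincide, so that a single sum is comparable to the mutual information of every copula, singular or not, with absolute constants. No dyadic set can be left out, even for the purpose of detecting independence. We also give a multivariate version and two examples which show the limits of the result.
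\end{abstract}

\maketitle

\section{Introduction}

A single correlation coefficient cannot certify independence, but a family of localised coefficients can. \citet{JJP} proved that $X$ and $Y$ are independent if and only if they are uncorrelated conditionally on each quantile rectangle, assuming full support and a continuous copula density. \citet{Tar} removed these assumptions, showed that quadrants may replace rectangles for integrable variables, and traced the question back to a problem posed in 1981. Both papers also treat joint independence. For estimation and applications to time series, see \citet{PJPW}.

These characterisations are qualitative: they apply only when all the conditional correlations are exactly zero. In this paper we ask how much information $X$ can carry about $Y$, given the sizes of the conditional covariances. The answer, Theorem~\ref{th:main}, is simplest for the rank variables $U=F_X(X)$ and $V=F_Y(Y)$. There is an absolute constant $K$ such that, for every pair with continuous margins, the mutual information satisfies
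\begin{equation}\label{eq:intro}
\tfrac12 S\le \MI(X;Y)\le KS,\qquad
S:=\sum_{I,J}\bP[U\in I,V\in J]\left(\frac{\Cov[U,V\mid U\in I,V\in J]}{|I|\,|J|}\right)^2,
\end{equation}
where $I$ and $J$ run over the dyadic subintervals of $(0,1]$. No density is assumed, and both sides may be infinite. The theorem itself is stated for the covariances of the original variables, with weights that depend only on the margins, and the result of \citet{JJP} corresponds to a vanishing sum. In Theorem~\ref{th:min} we show that the dyadic sets characterise independence also in the presence of atoms, and that no proper subfamily does.

Several ingredients come from earlier work. As in \citet{Tar}, we treat one coordinate at a time. The reduction of independence to $2\times2$ tables on dyadic rectangles is the basis of the test of \citet{MaMao}; see also \citet{Zha}. Bounding squared conditional covariances by information, through the chain rule and Pinsker's inequality, is a standard device, see e.g.\ \citet{RT} and the related results of \citet{Eld}. Our lower bound is of this type. For conditioning on observations with Gaussian noise there are exact identities linking information and conditional covariances, see \citet{GSV} and \citet{PP}. Dyadic square sums and stopping families are classical in the theory of weights, see \citet{FKP} and \citet{Buc}.

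The main contribution is the upper bound, which to our knowledge is new. The difficulty is that the conditional margins on a rectangle can be arbitrarily degenerate, and on such a rectangle the covariances may miss the dependence. We prove that degeneracy itself costs information, and that the cost exceeds the information it can hide. Part of this argument uses betting in the manner of \citet{Kel}. The value of $K$ which we obtain is very large, so the upper bound is a structural statement and is not meant for numerical use.

Section~\ref{S:prel} sets up the notation and recalls a few standard facts. Section~\ref{S:main} contains the main theorem, the minimality result, and the multivariate extension. Section~\ref{S:ex} is devoted to examples.

\section{Preliminaries}\label{S:prel}

Let $X$ and $Y$ be square-integrable random variables with distribution functions $F_X,F_Y$ and left-continuous quantile functions $Q_X,Q_Y$, extended to $0$ and $1$ by their (possibly infinite) limits. Put $U:=F_X(X)$ and $V:=F_Y(Y)$, so that $X=Q_X(U)$ and $Y=Q_Y(V)$ almost surely, and let $\mu$ be the law of $(U,V)$. Unless stated otherwise, $F_X$ and $F_Y$ are continuous. Then $U,V$ are uniform and $Q_X,Q_Y$ are strictly increasing.

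The letters $I,J$ always denote dyadic intervals $(k2^{-m},(k+1)2^{-m}]\subseteq(0,1]$. We write $|I|$ for the length of $I$, $I^0$ and $I^1$ for its left and right halves, and $\hat I$ for its parent, with $\hat I:=I$ if $I=(0,1]$. An interval of length $2^{-m}$ is encoded in the usual way by a binary word $w_I$ of length $m$, and $U^{(m)}$ is the word of length $m$ whose interval contains $U$.

For a dyadic rectangle $R=I\times J$ we call $\{(U,V)\in R\}$ a \emph{dyadic quantile set}. If $I=(a_1,b_1]$ and $J=(a_2,b_2]$, it agrees almost surely with
\[
\{Q_X(a_1)\le X\le Q_X(b_1)\}\cap\{Q_Y(a_2)\le Y\le Q_Y(b_2)\}.
\]
A subscript $R$, as in $\bP_R$, $\bE_R$, $\Cov_R$ or $\Cor_R$, indicates conditioning on this set. Rectangles with $\mu(R)=0$ are omitted from all sums.

Next, we define the weights. For $I=(a,b]$ let $\lambda_X(I):=Q_X(b)-Q_X(a)\in(0,\infty]$. Given an integer $N\ge5$, put
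\begin{equation}\label{eq:weights}
\ell_X(I):=2^N\min\bigl\{\lambda_X(I'):\ I'\subseteq\hat I,\ |I'|=2^{-N}|I|\bigr\},\qquad
L_X(I):=\sup_{I'\subseteq I}\frac{|I|}{|I'|}\lambda_X(I'),
\end{equation}
and similarly for $Y$. These are lower and upper local scales of $X$. We always have $0<\ell_X(I)<\infty$, and for uniform $X$ both scales equal $|I|$. With the convention $1/\infty=0$, set
\[
S_\ell:=\sum_{R=I\times J}\mu(R)\left(\frac{\Cov_R[X,Y]}{\ell_X(I)\ell_Y(J)}\right)^2,\qquad
S_L:=\sum_{R=I\times J}\mu(R)\left(\frac{\Cov_R[X,Y]}{L_X(I)L_Y(J)}\right)^2 .
\]

Let $\xi_I:=1_{\{U\in I^1\}}$ and $\zeta_J:=1_{\{V\in J^1\}}$. For square-integrable $Z,W$ write $\langle Z,W\rangle_R:=\mu(R)\Cov_R[Z,W]$, understood as zero if $\mu(R)=0$. For $R=I\times J$, the law of total covariance gives
\begin{equation}\label{eq:total}
\langle X,Z\rangle_{I\times J}=\langle X,Z\rangle_{I^0\times J}+\langle X,Z\rangle_{I^1\times J}+\Delta(R)\,\langle\xi_I,Z\rangle_{I\times J},
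\end{equation}
where $\Delta(R):=\bE_{I^1\times J}[X]-\bE_{I^0\times J}[X]$ satisfies $0<\Delta(R)\le\lambda_X(I)$. If one of the two halves of $R$ is null, then $\langle\xi_I,Z\rangle_R=0$ and the last term is dropped. A symmetric identity holds for $Y$ and $\zeta_J$.

We use natural logarithms, write $H$ for the Shannon entropy, and put $h(p):=-p\log p-(1-p)\log(1-p)$. The mutual information $\MI(X;Y)=\MI(U;V)\in[0,\infty]$ is the relative entropy of the joint law with respect to the product of its margins. We use the chain rules and the inequalities of Gibbs and Pinsker, see \citet{CT}. We also use the fact that the relative entropies on an increasing sequence of finite fields increase to the relative entropy on the $\sigma$-field they generate, see \citet{Gra}. In particular,
\[
M_m:=\MI(U^{(m)};V^{(m)})\uparrow\MI(X;Y),\qquad m\to\infty .
\]
For $R=I\times J$, let $\iota(R)$ be the mutual information of $\xi_I$ and $\zeta_J$ under $\bP_R$. The chain rule, applied in each variable, yields
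\begin{equation}\label{eq:chain}
M_m=\sum_{|I|,|J|>2^{-m}}\mu(I\times J)\,\iota(I\times J).
\end{equation}
Finally, put $p_R:=\bE_R[\xi_I]$, $q_R:=\bE_R[\zeta_J]$ and $c(R):=\Cov_R[\xi_I,\zeta_J]$. Each entry of the $2\times2$ table of $(\xi_I,\zeta_J)$ differs by $\pm c(R)$ from the product of its margins. Hence Pinsker's inequality and the bound of the relative entropy by the $\chi^2$-divergence give
\begin{equation}\label{eq:table}
8c(R)^2\le\iota(R)\le\frac{c(R)^2}{p_R(1-p_R)q_R(1-q_R)},
\end{equation}
the second inequality provided that the denominator is positive. None of \eqref{eq:total}--\eqref{eq:table} requires $U$ and $V$ to be uniform.

\section{Main result}\label{S:main}

We now show that the covariances on dyadic quantile sets control the mutual information from both sides.

\begin{theorem}\label{th:main}
There are absolute constants $N$ and $K$ such that, for all square-integrable random variables $X$ and $Y$ with continuous distribution functions,
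\begin{equation}\label{eq:main}
\tfrac12\,S_L\le\MI(X;Y)\le K\,S_\ell .
\end{equation}
In particular, \eqref{eq:intro} holds for every pair with continuous margins, with no moment assumption.
\end{theorem}

\begin{proof}
The last claim is \eqref{eq:main} applied to $(U,V)$. We prove \eqref{eq:main} in five steps. The uniformity of $U$ and $V$ is used only in Step~5. In Steps 1--4 the functions $Q_X,Q_Y$, and hence the weights, are fixed, while $(U,V)$ may be any random vector in $(0,1)^2$ for which $X=Q_X(U)$ and $Y=Q_Y(V)$ are square-integrable.

\smallskip
\emph{Step 1: the lower bound.} Let $R=I\times J$ be such that $L_X(I)$ and $L_Y(J)$ are finite. We iterate \eqref{eq:total} with $Z=Y$. After $k$ generations the remainder is at most $2^{-k}L_X(I)\bE|Y|$ in absolute value, because $X$ varies by at most $2^{-k}L_X(I)$ on each subinterval. Thus
\[
|\langle X,Y\rangle_R|\le\sum_{I'\subseteq I}\lambda_X(I')\,|\langle\xi_{I'},Y\rangle_{I'\times J}|.
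\]
Expanding each term in the same way in the second coordinate, and writing $|R|:=|I||J|$, we obtain
\[
\frac{|\Cov_R[X,Y]|}{L_X(I)L_Y(J)}\le\sum_{R'\subseteq R}\frac{|R'|}{|R|}\,\frac{\mu(R')}{\mu(R)}\,|c(R')|.
\]
The coefficients of $|c(R')|$ add up to $\sum_{j,k\ge0}2^{-j-k}=4$. Also, $\sum_{R\supseteq R'}|R'|/|R|\le4$ for each $R'$. The Cauchy--Schwarz inequality, \eqref{eq:table} and \eqref{eq:chain} therefore give
\begin{equation}\label{eq:lower}
S_L\le4\sum_R\sum_{R'\subseteq R}\frac{|R'|}{|R|}\mu(R')c(R')^2\le16\sum_{R'}\mu(R')c(R')^2\le2\MI(U;V).
\end{equation}

\smallskip
\emph{Step 2: degenerate rectangles.} Fix $\eta\in(0,1/2)$ and $N\ge5$. For an interval $I$ with midpoint $s$, define its \emph{core} as $I^\circ:=(s-2^{-N}|I|,\,s+2^{-N}|I|]$. The core is the union of two dyadic intervals $I^-$ and $I^+$, with words $w_I01^{N-1}$ and $w_I10^{N-1}$. We call a rectangle $R=I\times J$ with $\mu(R)>0$
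\begin{itemize}
\item \emph{$U$-unbalanced}, if $p_R\notin[\eta,1-\eta]$;
\item \emph{$U$-centred}, if $\bP_R[U\in I^\circ]>1/2$.
\end{itemize}
The corresponding notions for $V$ are defined symmetrically.

We claim that if $R$ is not $U$-centred, then for every square-integrable $Z$
\begin{equation}\label{eq:invert}
|\langle\xi_I,Z\rangle_R|\le2^{N+1}\sum_{I'\in\{I,I^0,I^1\}}\frac{|\langle X,Z\rangle_{I'\times J}|}{\ell_X(I')}.
\end{equation}
This is trivial if $p_R\in\{0,1\}$. Otherwise, since $X\le Q_X(s)$ for $U\in I^0$ and $X\ge Q_X(s)$ for $U\in I^1$,
\[
\Delta(R)=\bE_{I^0\times J}|X-Q_X(s)|+\bE_{I^1\times J}|X-Q_X(s)|\ge\bE_R|X-Q_X(s)|\ge\tfrac12\min\{\lambda_X(I^-),\lambda_X(I^+)\}.
\]
For $I'\in\{I,I^0,I^1\}$, each of $I^\pm$ lies in the parent of $I'$ and contains a dyadic interval of length $2^{-N}|I'|$. Hence $\Delta(R)\ge2^{-N-1}\ell_X(I')$, and \eqref{eq:invert} follows from \eqref{eq:total}.

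Now fix $m\ge1$. For each $I$ with $|I|>2^{-m}$, select the maximal intervals $J$ among those for which $|J|\ge2^{-m}$ and $I\times J$ is $U$-unbalanced. Let $\cB_U$ be the family of all rectangles $I\times J$ obtained in this way. Define $\cC_U$ likewise using $U$-centred rectangles, and define $\cB_V,\cC_V$ by exchanging the coordinates. Within $\cB_U$, and within $\cC_U$, rectangles with the same first side are disjoint. For a family $\mathcal A$ of rectangles we write $\|\mathcal A\|:=\sum_{R\in\mathcal A}\mu(R)$.

\smallskip
\emph{Step 3: degeneracy costs information.} Put $D_k:=2k\log2-H(U^{(k)},V^{(k)})$ for $k\ge1$, and let $t:=m+N$. We show that
\begin{equation}\label{eq:packing}
\|\cB_U\|,\|\cB_V\|\le\frac{D_t}{\log2-h(\eta)},\qquad
\|\cC_U\|,\|\cC_V\|\le\frac{5D_t}{N-4}.
\end{equation}
By symmetry it suffices to consider $U$. From $H(V^{(t)})\le t\log2$ and the chain rule,
\begin{equation}\label{eq:deficit}
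D_t\ge t\log2-H(U^{(t)}\mid V^{(t)})=\sum_{|I|>2^{-t}}\ \sum_{|J'|=2^{-t}}\mu(I\times J')\bigl(\log2-h(p_{I\times J'})\bigr).
\end{equation}
All terms are non-negative. For $R=I\times J\in\cB_U$, the concavity of $h$ shows that the terms with this $I$ and $J'\subseteq J$ add up to at least $\mu(R)(\log2-h(p_R))\ge\mu(R)(\log2-h(\eta))$. Different members of $\cB_U$ use different terms, which proves the first bound in \eqref{eq:packing}.

For the second bound we bet on the digits of $U$, knowing $V$. Given $v\in(0,1)$, define a probability $\pi_v$ on $\{0,1\}^t$ digit by digit. Suppose that the word generated so far has the form
\begin{equation}\label{eq:word}
w_I\,d\,\bar d^{\,r},\qquad d\in\{0,1\},\quad\bar d:=1-d,\quad1\le r\le N-2,
\end{equation}
for some $R=I\times J\in\cC_U$ with $v\in J$. Then the next digit is $\bar d$ with probability $3/4$, and we say that a bet is placed on behalf of $R$. In all other cases the next digit is fair. Since $\bar d^{\,r}$ is the last maximal run of equal digits in \eqref{eq:word}, the word determines $r$, $d$ and $I$, and then $v$ determines $J$. So $\pi_v$ is well defined, and each bet belongs to exactly one rectangle. Consequently,
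\[
\log\bigl(2^t\pi_V(U^{(t)})\bigr)=\sum_{R\in\cC_U}G_R,
\]
where $G_R$ collects $\log(3/2)$ for each bet won and $-\log2$ for each bet lost on behalf of $R$.

If $(U,V)\notin R$, then $G_R=0$. If $(U,V)\in I^\circ\times J$, then $N-2$ bets are placed on behalf of $R$, and all are won. On the rest of $R$ we have $G_R\ge-\log2$, because no bet is placed on behalf of $R$ after the first loss. As $R$ is $U$-centred,
\[
\bE[G_R]\ge\frac{\mu(R)}2\Bigl((N-2)\log\tfrac32-\log2\Bigr)\ge\frac{N-4}5\,\mu(R),
\]
where we used $\log2\le2\log\frac32$ and $\log\frac32\ge\frac25$. On the other hand, $\pi_V$ is a function of $V^{(t)}$, so Gibbs' inequality and \eqref{eq:deficit} give
\[
\bE\bigl[\log\bigl(2^t\pi_V(U^{(t)})\bigr)\bigr]\le t\log2-H(U^{(t)}\mid V^{(t)})\le D_t .
\]
This completes the proof of \eqref{eq:packing}.

\smallskip
\emph{Step 4: the basic inequality.} We prove that
\begin{equation}\label{eq:basic}
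M_m\le K_0S_\ell+\delta D_{m+N},\qquad
K_0:=\frac{16^{N+2}}{\eta^2(1-\eta)^2},\quad
\delta:=\frac{2h(\eta)}{\log2-h(\eta)}+\frac{5\log(4e/\eta)}{N-4}.
\end{equation}
To this end we divide the rectangles $R=I\times J$ appearing in \eqref{eq:chain} into three classes.

The first class consists of those $R$ which are contained in a member of $\cB_U\cup\cC_U$ with the same first side, or in a member of $\cB_V\cup\cC_V$ with the same second side. For any rectangle $I\times J$,
\[
\mu(I\times J)\iota(I\times J)=\mu(I\times J)h(p_{I\times J})-\sum_{d=0,1}\mu(I\times J^d)h(p_{I\times J^d}).
\]
By telescoping, $\sum_{J'\subseteq J}\mu(I\times J')\iota(I\times J')\le\mu(I\times J)h(p_{I\times J})$. We apply this to the members of $\cB_U$ and $\cC_U$, and the symmetric bound to those of $\cB_V$ and $\cC_V$. Thus the first class contributes to \eqref{eq:chain} at most
\begin{equation}\label{eq:class1}
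h(\eta)\bigl(\|\cB_U\|+\|\cB_V\|\bigr)+(\log2)\bigl(\|\cC_U\|+\|\cC_V\|\bigr).
\end{equation}
If $R$ is not in the first class, then it is neither unbalanced nor centred in either variable. Moreover, no rectangle $I'\times J$ with $I'\supseteq I$ is $V$-centred.

The second class consists of the remaining $R$ for which some half $R^d:=I^d\times J$ is $V$-centred. By the last observation, $R^d\in\cC_V$. Put $p:=\mu(R^d)/\mu(R)$, so that $p\ge\eta$. Since $\iota(R)\le h(p)\le p\log(e/p)$, we get $\mu(R)\iota(R)\le\mu(R^d)\log(e/\eta)$. As $R^d$ determines $R$, the second class contributes at most
\begin{equation}\label{eq:class2}
\log(e/\eta)\,\|\cC_V\|.
\end{equation}

The third class consists of all other $R$. Such a rectangle is not $U$-centred, and none of $I\times J$, $I^0\times J$, $I^1\times J$ is $V$-centred. We apply \eqref{eq:invert} with $Z=\zeta_J$, and then its counterpart in the second coordinate, with $Z=X$, to each of these three rectangles. This gives
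\[
\mu(R)|c(R)|\le4^{N+1}\sum_{R'}\mu(R')\gamma(R'),\qquad
\gamma(I'\times J'):=\frac{|\Cov_{I'\times J'}[X,Y]|}{\ell_X(I')\ell_Y(J')},
\]
where $R'$ runs over the nine rectangles with $I'\in\{I,I^0,I^1\}$ and $J'\in\{J,J^0,J^1\}$. Their masses add up to $4\mu(R)$, so the Cauchy--Schwarz inequality yields
\[
\mu(R)c(R)^2\le4\cdot16^{N+1}\sum_{R'}\mu(R')\gamma(R')^2 .
\]
Each $R'$ arises from at most four rectangles $R$. Since $p_R,q_R\in[\eta,1-\eta]$, it follows from \eqref{eq:table} that the third class contributes at most $K_0S_\ell$. Adding \eqref{eq:class1} and \eqref{eq:class2}, and using \eqref{eq:packing}, we arrive at \eqref{eq:basic}.

\smallskip
\emph{Step 5: the upper bound.} Take $\eta=1/32$ and $N=100$. The two terms of $\delta$ are smaller than $0.51$ and $0.31$, so $\delta<5/6$. Because $U$ and $V$ are uniform, we have $D_k=M_k\le k\log2$ for all $k$. Using \eqref{eq:basic} $j$ times, we get
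\[
M_m\le K_0S_\ell\,(1+\delta+\dots+\delta^{j-1})+\delta^j(m+jN)\log2 .
\]
Letting $j\to\infty$ and then $m\to\infty$ gives $\MI(X;Y)\le KS_\ell$ with $K:=6K_0<2^{421}$. The finiteness of $\MI(X;Y)$ was not assumed at any point.
\end{proof}

\begin{remark}[The qualitative theorem]
Suppose that $X$ and $Y$ have continuous margins, possibly without moments, and are uncorrelated on every bounded rectangle of positive probability. For large $k$, Theorem~\ref{th:main} applies to their law conditioned on $\{|X|\le k,|Y|\le k\}$, for which $S_\ell=0$. These conditional laws are therefore products, and so is their limit. This recovers Theorem~1 of \citet{JJP}.
\end{remark}

\begin{remark}[Conditional correlations and total variation]
Suppose that each margin is supported by a bounded interval, on which it has a density bounded away from zero and infinity. Let $r_X$ and $r_Y$ be the ratios of the upper to the lower bounds. Then $L_X\le r_X\ell_X$ and $L_Y\le r_Y\ell_Y$, so the outer terms of \eqref{eq:main} are comparable. Since $\Var_R[X]\le L_X(I)^2/4$, and similarly for $Y$, Pinsker's inequality and Theorem~\ref{th:main} give
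\begin{equation}\label{eq:cor}
2\sup_B\bigl|\bP_{(X,Y)}(B)-(\bP_X\otimes\bP_Y)(B)\bigr|^2\le\MI(X;Y)\le\frac{Kr_X^2r_Y^2}{16}\sum_R\mu(R)\Cor_R[X,Y]^2,
\end{equation}
where $B$ runs over Borel sets. For arbitrary continuous margins, \eqref{eq:cor} holds with $r_X=r_Y=1$ and the rank correlations $\Cor_R[U,V]$ on the right.
\end{remark}

\begin{remark}[Existence of a copula density]
By \eqref{eq:intro}, a copula has a density $f$ with $\int f\log f<\infty$ if and only if $S<\infty$. In particular, $\sum_R\mu(R)\Cor_R[U,V]^2$ diverges for every copula with a non-zero singular part.
\end{remark}

Only the dyadic quantile sets enter Theorem~\ref{th:main}. The next result shows that they also suffice to detect dependence when the margins have atoms, and that each of them is needed. In the presence of atoms we keep the definition $\{(F_X(X),F_Y(Y))\in R\}$ of a dyadic quantile set.

\begin{theorem}\label{th:min}
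\textup{(i)} Arbitrary square-integrable random variables $X$ and $Y$ are independent if and only if $\Cov_R[X,Y]=0$ for every dyadic rectangle $R$ with $\mu(R)>0$.

\textup{(ii)} For any continuous square-integrable margins and any dyadic rectangle $R_*$, there is a dependent pair with these margins and a copula density with values in $[3/4,5/4]$, such that $\Cov_R[X,Y]=0$ for every dyadic $R\ne R_*$.
\end{theorem}

\begin{proof}
(i) Independence is preserved by conditioning on a product set, which gives one implication. For the other, note that \eqref{eq:total} still holds with $\Delta(R)>0$, since $F_X(x)<F_X(x')$ implies $x<x'$. Applying it with $Z=Y$, we get $\langle\xi_I,Y\rangle_{I\times J}=0$ for all $I,J$. Its counterpart in the second coordinate, with $Z=\xi_I$, then gives $c(R)=0$ for all $R$. Uncorrelated binary variables are independent, so $M_m=0$ for all $m$ by \eqref{eq:chain}. Hence $U$ and $V$ are independent, and so are $X$ and $Y$.

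(ii) Let $f,g\colon(0,1]\to[-1/2,1/2]$ have zero integrals, and let $(U,V)$ have the copula density $1+f(u)g(v)$. Write $f_I$ and $\cov_I$ for the mean and covariance under the uniform law on $I$. For $R=I\times J$ put $\alpha:=\cov_I(Q_X,f)$, $\beta:=\cov_J(Q_Y,g)$ and $z:=1+f_Ig_J$. After subtracting from $X$ and $Y$ the means of $Q_X$ on $I$ and of $Q_Y$ on $J$, we have $\bE_R[XY]=\alpha\beta/z$, $\bE_R[X]=\alpha g_J/z$ and $\bE_R[Y]=\beta f_I/z$. Thus
\begin{equation}\label{eq:product}
\Cov_R[X,Y]=\frac{\cov_I(Q_X,f)\,\cov_J(Q_Y,g)}{(1+f_Ig_J)^2}.
\end{equation}
Let $R_*=I_*\times J_*$ with $|I_*|=2^{-k}$. The Haar functions $1_{I^1}-1_{I^0}$ with $I\supseteq I_*$ span a space of dimension $k+1$. This space contains some $f\ne0$ with $|f|\le1/2$ which satisfies the $k$ linear conditions $\cov_I(Q_X,f)=0$, $I\supsetneq I_*$. The function $f$ is constant on every dyadic interval that does not contain $I_*$, so $\cov_I(Q_X,f)=0$ for all $I\ne I_*$. Choose $g$ in the same way for $J_*$. The resulting pair is dependent, and \eqref{eq:product} vanishes for $R\ne R_*$.
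\end{proof}

We turn to the multivariate case. Let $X=(X_1,\dots,X_n)$ have continuous square-integrable margins, and put $U_i:=F_{X_i}(X_i)$ and $U_{<i}:=(U_1,\dots,U_{i-1})$. The relative entropy of the law of $X$ with respect to the product of its margins is the \emph{total correlation}
\[
\TC(X)=\sum_{j=2}^n\MI(U_j;U_{<j}).
\]
For $i<j$, let $\mathcal R^m_{ij}$ be the family of dyadic boxes $R=I_1\times\dots\times I_n$ such that $|I_k|=2^{-m}$ for $k<i$, the sides $I_i$ and $I_j$ are arbitrary, and all other sides equal $(0,1]$. With $\mu$ now denoting the law of $(U_1,\dots,U_n)$, set
\[
S^m_\ell:=\sum_{i<j}\ \sum_{R\in\mathcal R^m_{ij}}\mu(R)\left(\frac{\Cov_R[X_i,X_j]}{\ell_{X_i}(I_i)\,\ell_{X_j}(I_j)}\right)^2,
\]
and define $S^m_L$ analogously. Although these sums involve only pairwise covariances, they control the dependence of all orders.

\begin{theorem}\label{th:multi}
For every $n\ge2$ there are constants $N_n$ and $K_n$ such that, with $N=N_n$ in \eqref{eq:weights}, every vector $X$ as above satisfies
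\[
\tfrac12\limsup_{m\to\infty}S^m_L\le\TC(X)\le K_n\limsup_{m\to\infty}S^m_\ell .
\]
\end{theorem}

\begin{proof}
We apply Steps 1--4 of the proof of Theorem~\ref{th:main} to the conditional law of $(U_i,U_j)$ given $U_{<i}^{(m)}$, keeping the unconditional quantile functions, and average over the finitely many values of $U^{(m)}_{<i}$.

For the lower bound we may assume that $\TC(X)<\infty$. By \eqref{eq:lower}, the chain rule and the monotonicity of mutual information,
\[
\tfrac12S^m_L\le\sum_{i<j}\MI\bigl(U_i;U_j\mid U_{<i}^{(m)}\bigr)\le\sum_{i<j}\Bigl(\MI(U_j;U_{<i+1})-\MI\bigl(U_j^{(m)};U_{<i}^{(m)}\bigr)\Bigr).
\]
As $m\to\infty$, the right-hand side tends to a telescoping sum equal to $\TC(X)$.

For the upper bound, put $T_m:=nm\log2-H(U_1^{(m)},\dots,U_n^{(m)})$. Then $T_m\uparrow\TC(X)$ and
\[
T_m=\sum_{i<j}\MI\bigl(U_i^{(m)};U_j^{(m)}\mid U_{<i}^{(m)}\bigr).
\]
Let $t=m+N$. The variables $U_k^{(t)}$ with $k\ne i,j$ determine $U^{(m)}_{<i}$ and have joint entropy at most $(n-2)t\log2$. Hence
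\[
2t\log2-H\bigl(U_i^{(t)},U_j^{(t)}\mid U_{<i}^{(m)}\bigr)\le T_t .
\]
The left-hand side is the average of the conditional versions of $D_t$, so \eqref{eq:basic} gives $T_m\le K_0S^m_\ell+\binom n2\delta\,T_{m+N}$. Choose first $\eta$ and then $N$ so that $\binom n2\delta\le1/2$. Since $T_k\le nk\log2$, iterating as in Step~5 yields $T_m\le2K_0\sup_{k\ge m}S^k_\ell$. It remains to let $m\to\infty$.
\end{proof}

\section{Examples}\label{S:ex}

The two examples below explain the form of Theorem~\ref{th:main}. Example~\ref{ex:digits} concerns the exponent and the normalisation of the covariances, and Example~\ref{ex:margins} concerns the role of the margins.

\begin{example}[Correlated binary digits]\label{ex:digits}
Let $U=\sum_{r\ge1}2^{-r}A_r$ and $V=\sum_{r\ge1}2^{-r}B_r$, where $(A_r,B_r)$ are independent pairs of fair bits, with correlation $\varepsilon\in(0,1]$ for $r\le m$ and zero for $r>m$. By additivity and \eqref{eq:table},
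\[
\tfrac12m\varepsilon^2\le\MI(U;V)\le m\varepsilon^2 .
\]
Let $R=I\times J$ with $|I|=2^{-j}$ and $|J|=2^{-k}$, and put $t:=\max(j,k)$. Under $\bP_R$ the pairs remain independent, and each pair with $r\le t$ has at least one fixed entry. Hence $\Cov_R[U,V]=\frac\varepsilon4\sum_{t<r\le m}4^{-r}$, that is,
\[
\frac{\Cov_R[U,V]}{|I||J|}=\frac\varepsilon{12}\,2^{-|j-k|}\,(1-4^{t-m})^+ .
\]
So $S$ is of order $m\varepsilon^2$, as predicted by \eqref{eq:intro}.

If $\varepsilon\le1/2$, every digit which is not fixed by $R$ has conditional variance at least $3/16$. Thus $|\Cor_R[U,V]|\le\frac43\varepsilon2^{-|j-k|}$ for $t<m$, and the correlation vanishes for $t\ge m$. For $\alpha>2$ we get $\sum_R\mu(R)|\Cor_R[U,V]|^\alpha\le3m(4\varepsilon/3)^\alpha$. With $m=\lceil\varepsilon^{-1-\alpha/2}\rceil$ and $\varepsilon\to0$, this sum and the largest dyadic correlation tend to zero, while the mutual information tends to infinity. Therefore the exponent $2$ in \eqref{eq:cor} cannot be increased, and the sum cannot be replaced by a supremum.

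If $\varepsilon=1$, then $\Cor_R[U,V]=1-4^{t-m}\ge3/4$ whenever $t<m$ and $\mu(R)>0$. In this case $\sum_R\mu(R)\Cor_R[U,V]^2\ge\frac9{16}m^2$, whereas $\MI(U;V)=m\log2$. So the lower bound in \eqref{eq:intro} fails, with any constant, if the covariances are normalised by the conditional standard deviations instead of the side lengths.
\end{example}

\begin{example}[Strongly skewed margins]\label{ex:margins}
Let $(U,V)$ have the density $1+(u-\frac12)(v-\frac12)$, and put $X:=e^{\tau U}$ and $Y:=V$ for $\tau>0$. The mutual information is positive and does not depend on $\tau$. The density is at least $3/4$, so, in the notation of the proof of Theorem~\ref{th:min}, each conditional variance on $R$ is at least $3/(4z)$ times the corresponding variance under the uniform law on $R$. Together with \eqref{eq:product}, this gives
\[
|\Cor_R[X,Y]|\le|I||J|\,\varrho_\tau(I),
\]
where $\varrho_\tau(I)$ is the correlation of $u$ and $e^{\tau u}$ under the uniform law on $I$. For fixed $I$ we have $\varrho_\tau(I)\to0$ as $\tau\to\infty$, because the ratio of the mean of $e^{\tau u}$ to its standard deviation tends to zero. Since $\sum_R\mu(R)|I|^2|J|^2=16/9$, dominated convergence shows that $\sum_R\mu(R)\Cor_R[X,Y]^2\to0$. Hence, for the correlations of the original variables on dyadic quantile sets, some dependence on the margins in \eqref{eq:cor} is unavoidable.
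\end{example}

\end{document}
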